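\documentclass[fleqn,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\NC}{\overline{\mathcal{N}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}

\title{Sharp Stability Exponents of Fixed-Architecture $\tanh$ PINNs for the Periodic Wave and Dirichlet Sine-Gordon Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Zhang, Huang and Dong estimate the energy error $\E$ of physics-informed neural networks (PINN) for hyperbolic equations by the $L^2$ size $\delta$ of the residuals. They state the rate $\delta$ for periodic boundary conditions, and the rate $\delta^{1/2}$, with a weight-dependent constant, for Dirichlet conditions. We determine the optimal exponents for $C^2$ solutions and $\tanh$ networks of any fixed depth and width. For the Dirichlet Sine-Gordon problem with a globally Lipschitz nonlinearity on a bounded convex or $C^{1,1}$ domain, we prove $\E\le C\delta$, where $C$ depends on the architecture and the solution but not on the weights. On the cube in dimension $d\ge2$, at a fixed large width, the best such constant for zero data is at least doubly exponential in the depth. For the periodic wave equation with $d\ge2$ the stated estimate is false: two hidden layers of twelve neurons allow $\delta\to0$ and $\E\to\infty$. If the network velocity and gradient stay bounded on the boundary, then $\E=O(\delta^{3/4})$ as $\delta\to0$ on every architecture, and every larger exponent fails on some architecture. Vanishing residuals with unbounded error also occur for three-dimensional elastodynamics with a traction boundary.
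\end{abstract}

\noindent Keywords: {\em physics informed neural network; stability; lower bound; glancing wave; o-minimality}

\section{Introduction}

A physics-informed neural network (PINN) \cite{Raissi} approximates the solution of a partial differential equation (PDE) by minimizing the residuals of the equation and of the initial and boundary conditions. Its error analysis rests on a stability estimate, which converts small residuals into a small error; see the survey \cite{DRM}. The delicate part is the boundary residual, since the $L^2$ norm used in practice is weaker than the norm that the PDE calls for.

Several works have examined the cost of this mismatch. M\"uller and Zeinhofer \cite{MZ} show that for the Poisson equation the $L^2$ residuals control the error in $H^{1/2}$ and in no higher Sobolev norm. Zeinhofer, Masri and Mardal \cite{ZMM} extend the analysis to other linear problems, with estimates below the energy norm in the hyperbolic case. Residual certificates for wave equations are developed in \cite{HSH,MFDL}, and Ling, Ma and Sun \cite{LMS} study stability on restricted classes of networks.

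Our starting point is the work of Qian, Zhang, Huang and Dong \cite{QZHD}, whose March 2023 numbering we follow. They write the equation as a system for $(u,u_t)$ and enrich the loss so as to reach the energy error $\E$. Let $\delta^2$ be the sum of the squared $L^2$ norms of their residuals. For the periodic wave equation, their Theorem 3.4 states that $\E\le C\delta$. For the Sine-Gordon and elastodynamic equations, their Theorems 4.3 and 5.4 take the form
\[
\E\le C\big(\delta+M^{1/2}\delta^{1/2}\big),
\]
where $M$ involves maximum norms of the network gradient or velocity on the boundary. For this reason they put the square root of the usual boundary penalty into the loss.

Sharpness results such as those of \cite{MZ,ZMM} concern arbitrary smooth functions, and they apply to networks when the size is allowed to grow. During training the architecture is fixed and only the weights vary. The resulting set of functions is neither linear nor closed \cite{PRV}, and its limit points are the subject of recent work \cite{BGMP,Fer}. In this paper we ask which stability estimates hold on this set. For $\tanh$ networks and $C^2$ solutions we obtain the following answers.
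\begin{itemize}
\item \emph{Periodic wave equation.} Every architecture satisfies $\E\le C(\delta+M^{1/4}\delta^{3/4})$ (Theorem \ref{thm:waveup}). For $d\ge2$, each exponent above $3/4$ fails on some architecture with two hidden layers. Without a bound on $M$, twelve neurons per layer give $\delta\to0$ and $\E\to\infty$ (Theorem \ref{thm:wavelow}).
\item \emph{Dirichlet Sine-Gordon equation.} For a globally Lipschitz nonlinearity on a bounded convex or $C^{1,1}$ domain, every architecture satisfies $\E\le C\delta$, with $C$ depending on the solution but not on the weights (Theorem \ref{thm:SG}). For zero data on the cube with $d\ge2$, the constant is at least $\exp(c\,2^{L/2})$ at large depth $L$ and a fixed large width (Theorem \ref{thm:const}).
\item \emph{Elastodynamic equation.} On a convex polyhedron in $\R^3$ with an open traction patch, one architecture with two hidden layers allows $\delta\to0$ and $\E\to\infty$ (Theorem \ref{thm:elast}).
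\end{itemize}
On a fixed architecture, the first two problems therefore exchange the roles they have in \cite{QZHD}: the Dirichlet problem is linearly stable, and the periodic problem is not.

The explanation is that the two problems have different unstable modes. In the periodic case these are beams that graze the boundary, and a few neurons can form such a beam. In the Dirichlet case they are harmonic boundary layers. We prove that every harmonic limit of networks of one architecture is a polynomial of bounded degree, and we deduce an $H^1$ estimate for deep networks that is false for general functions (Theorem \ref{thm:static}).

Several ingredients are due to others. Beams with localized energy are classical \cite{Ralston}, and so is the loss of derivatives at glancing rays, a quarter of a derivative for a flat boundary \cite{LT,Tataru}. Our duality argument for Dirichlet data is that of Lasiecka, Lions and Triggiani \cite{LLT}. O-minimality was applied to sigmoidal networks by Macintyre and Sontag \cite{MS}. Borgard and Miller \cite{BM} prove that harmonic exponential terms are polynomials of bounded degree, and Miller \cite{Miller} proves that an o-minimal harmonic function on all of $\R^d$ is a polynomial. We use the latter result after showing that a local limit of networks extends to such a function.

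Section \ref{sec:pinn} fixes the setting. Sections \ref{sec:wave}, \ref{sec:SG} and \ref{sec:elast} treat the three equations, and Section \ref{sec:end} records what remains open. The appendix (Section \ref{sec:app}) states the results quoted from the literature and contains the proofs for Sections \ref{sec:SG} and \ref{sec:elast}.

\section{Physics Informed Neural Networks of Fixed Architecture}\label{sec:pinn}

\subsection{Neural Networks and Their Limits}

\begin{Def}
$\NN_{L,W}$ is the set of maps $A_{L+1}\circ\tanh\circ A_L\circ\dots\circ\tanh\circ A_1$, where the $A_j$ are arbitrary real affine maps and each of the $L\ge1$ hidden layers has at most $W$ neurons. The input and output dimensions are understood from the context. $\NC_{L,W}$ is the closure of $\NN_{L,W}$ in $C^2_{\rm loc}$.
\end{Def}

Both sets are invariant under affine changes of the input and of the output. The next lemma is standard; cf.\ \cite{Pinkus}.

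\begin{Lemma}\label{lem:emul}
A polynomial map of degree at most $n$ between spaces of dimension at most $n$ lies in $\NC_{1,W}$ for some $W=W(n)$. The functions $z$ and $e^{-z}$ lie in $\NC_{1,1}$, and $z_1z_2$ lies in $\NC_{1,3}$. In the classes $\NC$, depths add under composition, and widths add when maps of equal depth run in parallel.
\end{Lemma}
\begin{proof}
A polynomial is a combination of boundedly many powers $\ell^j$ of affine functions. If $\tanh^{(j)}(c)\neq0$, then $\ell^j$ is a multiple of $\partial_\kappa^j\tanh(c+\kappa\ell)|_{\kappa=0}$, which is a limit of difference quotients with $j+1$ neurons. As $\kappa\downarrow0$,
\begin{align*}
&\kappa^{-1}\tanh(\kappa z)\to z,\qquad (2\kappa)^{-1}\big(1-\tanh\tfrac{z-\ln\kappa}{2}\big)\to e^{-z},\\
&\frac{\tanh(1+\kappa z_1+\kappa z_2)-\tanh(1+\kappa z_1)-\tanh(1+\kappa z_2)+\tanh1}{\kappa^2\tanh''(1)}\to z_1z_2 .
\end{align*}
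All these limits hold in $C^2_{\rm loc}$, and composition is continuous in this topology.
\end{proof}

\subsection{Generalization Error and Total Error}

Let $D\subset\R^d$ be a bounded domain, $T>0$, $\Omega=D\times(0,T)$ and $\Omega_*=\partial D\times(0,T)$. We assume that the exact solution satisfies $u\in C^2(\overline\Omega)$, and we put $v=u_t$. For a network $(u_\theta,v_\theta)$ let $\hat u=u_\theta-u$ and $\hat v=v_\theta-v$. The three problems share the residuals
\[
R_{int1}=\hat u_t-\hat v,\qquad R_{tb1}=\hat u(\cdot,0),\qquad R_{tb2}=\hat v(\cdot,0).
\]
The equation residual $R_{int2}$ and the boundary residual $R_{sb}$ are specified in each section. We define
\begin{align}
\delta(\theta)^2&=\|R_{int1}\|^2_{L^2(\Omega)}+\|\nabla R_{int1}\|^2_{L^2(\Omega)}+\|R_{int2}\|^2_{L^2(\Omega)}
+\|R_{tb1}\|^2_{H^1(D)}+\|R_{tb2}\|^2_{L^2(D)}+\|R_{sb}\|^2_{L^2(\Omega_*)},\label{eq:delta}\\
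\E(\theta)^2&=\|\hat u\|^2_{L^2(\Omega)}+\|\nabla\hat u\|^2_{L^2(\Omega)}+\|\hat v\|^2_{L^2(\Omega)} .
\end{align}
Here $\nabla$ is the spatial gradient. For the scalar equations these are, up to fixed factors, the generalization error of \cite{QZHD} with every term squared, and their total error. All integrals are exact. Both quantities are continuous on $C^2(\overline\Omega)$, so examples may be constructed in $\NC_{L,W}$ and then approximated in $\NN_{L,W}$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$. The notation $A\lesssim B$ means $A\le CB$. Constants never depend on the weights or on the small and large parameters of a construction.

\section{Stability of PINN for the Wave Equation}\label{sec:wave}

\subsection{Wave Equation and Its Residuals}

Let $D=(0,1)^d$ and let $u$ be a periodic solution of $u_{tt}-\Delta u=f$. Write $[\varphi]_j=\varphi|_{x_j=1}-\varphi|_{x_j=0}$ for the jump across the $j$-th pair of faces. The remaining residuals are
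\[
R_{int2}=\hat v_t-\Delta\hat u,\qquad R_{sb}=\big([\hat v]_j,[\nabla\hat u]_j\big)=\big([v_\theta]_j,[\nabla u_\theta]_j\big)\quad\text{on the $j$-th pair of faces}.
\]

\subsection{Error Analysis}

\subsubsection{Upper Bound on the Total Error}

\begin{Theorem}\label{thm:waveup}
There is $C=C(d,T,L,W)$ such that every $(u_\theta,v_\theta)\in\NN_{L,W}$ satisfies
\[
\E(\theta)\le C\big(\delta(\theta)+M^{1/4}\delta(\theta)^{3/4}\big),\qquad
M=\|u\|_{C^2(\overline\Omega)}+\|(v_\theta,\nabla u_\theta)\|_{L^\infty(\Omega_*)} .
\]
If $d=1$, then $\E(\theta)\le C\delta(\theta)$ with $C=C(T)$.
\end{Theorem}

\begin{proof}
Put $U=(\hat v,\nabla\hat u)$, $F=(R_{int2},\nabla R_{int1})$ and $A(q,p)=(\nabla\cdot p,\nabla q)$, so that $U_t=AU+F$. Since $\hat u_t=\hat v+R_{int1}$, it suffices to bound $\|U\|_{L^2(\Omega)}$. Extend $U$ and $F$ by zero outside $[0,T]$. For $0<h\le1$ set
\[
S_h\varphi(t)=\frac1h\int_{t-h}^t\varphi(s)\,ds,\qquad V=S_hU,\qquad Z=U-V .
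\]
On $(0,T)$ we have $V_t=AV+F^\flat$ and $V(0)=0$, where $F^\flat=S_hF+h^{-1}1_{(0,h)}U(0)$. Note that $\|F^\flat\|_{L^1(0,T;L^2(D))}\lesssim\delta$.

\emph{Step 1: the fast part $Z=(Z_0,\dots,Z_d)$.} The energy identity is
\[
\frac12\frac{d}{dt}\|Z\|^2=\sum_{j=1}^d\int\big([Z_0]_j\,Z_j|_{x_j=1}+Z_0|_{x_j=0}\,[Z_j]_j\big)+(F-F^\flat,Z).
\]
The jumps of $Z$ and the initial value $Z(0)=U(0)$ have $L^2$ norm $\lesssim\delta$. Hence
$\sup_t\|Z\|^2\lesssim\delta^2+\delta\|Z\|_{L^2(\Omega_*)}$.

Apply Lemma \ref{lem:omin}(a) to the zero sets of the time derivatives of the components of $(v_\theta,\nabla u_\theta)(x,\cdot)$. It shows that each component has a bounded number of intervals of monotonicity, uniformly in $x$ and $\theta$. So for $x\in\partial D$ the function $U(x,\cdot)$ has supremum and total variation $\lesssim M$. It follows that $\|Z(x,\cdot)\|_{L^\infty}\lesssim M$ and $\|Z(x,\cdot)\|_{L^1}\lesssim Mh$. Therefore $\|Z\|_{L^2(\Omega_*)}\lesssim Mh^{1/2}$, and
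\begin{equation}\label{eq:Z}
\|Z\|^2_{L^2(\Omega)}\lesssim\delta^2+\delta Mh^{1/2}.
\end{equation}

\emph{Step 2: the slow part $V=(q,p)$.} For $\xi\in2\pi\mathbb Z^d$ let $\varphi_\xi=\int_D\varphi e^{-i\xi\cdot x}dx$. Let $([\varphi]_j)_\xi$ be the Fourier coefficient of the jump in the other $d-1$ variables; it does not depend on $\xi_j$. Then $(\partial_j\varphi)_\xi=i\xi_j\varphi_\xi+([\varphi]_j)_\xi$. Put $g_{j,\xi}=([V]_j)_\xi$. For $\xi\ne0$ and $\nu=\xi/|\xi|$, the functions $z^\pm=q_\xi\pm\nu\cdot p_\xi$ satisfy
\[
\dot z^\pm=\pm i|\xi|z^\pm+\sum_j\big([p_j]_j\pm\nu_j[q]_j\big)_\xi+O(|F^\flat_\xi|),\qquad z^\pm(0)=0.
\]
Since $p$ is a gradient in $D$, we also have $i\xi_j(p_l)_\xi-i\xi_l(p_j)_\xi=([p_j]_l)_\xi-([p_l]_j)_\xi$. This bounds the part of $p_\xi$ orthogonal to $\nu$. Together with Duhamel's formula it gives
\begin{equation}\label{eq:Vxi}
|V_\xi(t)|\lesssim\sum_{j,\pm}\Big|\int_0^te^{\pm i|\xi|s}g_{j,\xi}(s)\,ds\Big|+\sum_j\frac{|g_{j,\xi}(t)|}{1+|\xi|}+\int_0^T|F^\flat_\xi|\,ds .
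\end{equation}
For $\xi=0$ the same bound follows by integrating the equation. The last two terms contribute $\lesssim\delta$ to $\|V\|_{L^2(\Omega)}$, by $\sum_{\xi_j}(1+|\xi|)^{-2}\lesssim1$ and by Minkowski's inequality.

For the first term, fix $j$ and all components of $\xi$ other than $\xi_j$. The condition $n\le|\xi|<n+1$ confines $\xi_j^2$ to an interval of length $2n+1$, so it holds for $\lesssim(1+n)^{1/2}$ values of $\xi_j$. Let $\Phi$ be the Fourier transform in time of $1_{(0,t)}g_{j,\xi}$. The Sobolev inequality on unit intervals yields
\[
\sum_{\xi_j}|\Phi(\pm|\xi|)|^2\lesssim\int_\R(1+|\tau|)^{1/2}\big(|\Phi|^2+|\Phi'|^2\big)\,d\tau\lesssim\|g_{j,\xi}\|^2_{H^{1/4}(\R)}.
\]
Here we used that multiplication by $1_{(0,t)}(s)$ and by $s1_{(0,t)}(s)$ is bounded on $H^{1/4}(\R)$, uniformly in $t\le T$ \cite[Ch.~1]{LM}. The multiplier of $S_h$ has modulus at most $\min\{1,2/(h|\tau|)\}$, so the right side is $\lesssim h^{-1/2}\|([U]_j)_\xi\|^2_{L^2(0,T)}$. Summing over the other components of $\xi$ gives
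\begin{equation}\label{eq:V}
\|V\|^2_{L^2(\Omega)}\lesssim h^{-1/2}\delta^2 .
\end{equation}

The first claim follows from \eqref{eq:Z} and \eqref{eq:V}, with $h=\delta/M$ if $0<\delta<M$ and $h=1$ otherwise. If $d=1$, at most two frequencies satisfy $n\le|\xi|<n+1$. Then $L^2$ replaces $H^{1/4}$ in Step 2, so $\|V\|_{L^2(\Omega)}\le C(T)\delta$, and we let $h\to0$.
\end{proof}

\subsubsection{Lower Bounds on the Total Error}

\begin{Theorem}\label{thm:wavelow}
Let $d\ge2$ and $T>0$, and let the data vanish, so that $u=0$.
\begin{itemize}
\item[(i)] There is a sequence in $\NN_{2,12}$ with $\delta\to0$ and $\E\to\infty$.
\item[(ii)] For every $\beta>3/4$ there are a width $W$ and a sequence in $\NN_{2,W}$ with
$\|u_\theta\|_{C^1(\overline\Omega)}+\|v_\theta\|_{C^0(\overline\Omega)}\le1$, $\delta\to0$ and $\E/\delta^\beta\to\infty$.
\end{itemize}
\end{Theorem}

\begin{proof}
We send a beam into $D$ through the face $x_1=0$ at a small angle $\alpha$, and its mirror image through the face $x_1=1$.

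\emph{Step 1: the beam.} Fix an integer $J\ge0$ and put $t_*=T-\frac12\min\{T,1\}$. For $\alpha\downarrow0$ let
\[
\eta=\frac1{2J+2},\qquad b=\alpha^{1+\eta},\qquad\Lambda=\alpha^{-2-3\eta},\qquad\gamma=\frac1{\Lambda b^2}=\alpha^\eta .
\]
With $y=(x_1,x_2-\frac14)$, $\alpha'=\sqrt{1-\alpha^2}$ and $\omega=(\alpha,\alpha')$, define
\begin{equation}\label{eq:coord}
s=\omega\cdot y-(t-t_*),\qquad r=\alpha'y_1-\alpha y_2,\qquad\tau=\tfrac12(\omega\cdot y+t-t_*).
\end{equation}
On functions of $(x_1,x_2,t)$ the operator $\Box=\partial_t^2-\Delta$ equals $-2\partial_\tau\partial_s-\partial_r^2$. Moreover $\sqrt{s^2+r^2}$ is the distance from $y$ to the beam center $(t-t_*)\omega$. Let $\phi(z)=\tanh(z+1)-\tanh(z-1)$ and
\[
\Psi=\sum_{j=0}^J\Psi_j,\qquad\Psi_j=\frac1\Lambda\,\frac{(-\gamma\tau/2)^j}{j!}\,\phi^{(J-j)}(\Lambda s)\,\phi^{(2j)}(r/b).
\]
We have $\partial_\tau\Psi_0=0$ and $-2\partial_\tau\partial_s\Psi_j=\partial_r^2\Psi_{j-1}$ for $j\ge1$. Thus $\Box\Psi=-\partial_r^2\Psi_J$. Every derivative of $\phi$ is $O(e^{-|z|})$. Put $\G=e^{-\Lambda|s|-|r|/b}$. Since $\gamma^{J+1}=\alpha^{1/2}$ and $1/(\Lambda b)\le\alpha$, we obtain on $\overline\Omega$
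\begin{equation}\label{eq:beam}
|\Box\Psi|\lesssim\alpha^{1/2}\G,\qquad|\partial_1\Psi|\lesssim\alpha\G,\qquad
\Psi_t=-\phi^{(J+1)}(\Lambda s)\phi(r/b)+O(\gamma\G),\qquad\|\Psi\|_{C^1}\lesssim1 .
\end{equation}
On the face $x_1=0$ the map $(x_2,t)\mapsto(s,r)$ has Jacobian of modulus $\alpha$. Hence
\begin{equation}\label{eq:vol}
\int_\Omega\G^2\lesssim\frac b\Lambda=\alpha^{3+4\eta},\qquad\int_{\{x_1=0\}}\G^2\lesssim\frac b{\alpha\Lambda}.
\end{equation}

The parts of $\overline\Omega$ where $t=0$, $x_1\ge\frac12$, $x_2=1$ or $x_2=0$ all satisfy $\sqrt{s^2+r^2}\gtrsim\alpha$. For the first three this follows from the position of the center, and on the last one $r\ge\alpha/4$. There $\G\le\exp(-c\alpha^{-\eta})$. So on these parts $\Psi$ and its derivatives of order at most two are smaller than any power of $\alpha$. We call such terms negligible.

\emph{Step 2: residuals and error.} Let
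\[
u^*=\Psi(x_1,x_2,t)+\Psi(1-x_1,x_2,t),\qquad v^*=u^*_t .
\]
Then $R_{int1}=0$. The initial residuals and the jumps in $x_2$ are negligible, and the jumps in $x_3,\dots,x_d$ vanish. By symmetry, the only nonzero jump in $x_1$ is $[\partial_1u^*]_1=-2\partial_1u^*|_{x_1=0}$. Up to a negligible term this is $-2\partial_1\Psi|_{x_1=0}$. By \eqref{eq:beam} and \eqref{eq:vol}, the interior and boundary residuals each contribute $\lesssim\alpha b/\Lambda$ to $\delta^2$.

For $\frac12(t_*+T)\le t\le T$ and small $\alpha$, the rectangle $\{|s|\le1/\Lambda,\ |r|\le b\}$ lies in $\{0<x_1<\frac12,\ 0<x_2<1\}$. The formula for $\Psi_t$ then gives $\|v^*\|^2_{L^2(\Omega)}\gtrsim b/\Lambda$. We conclude that
\begin{equation}\label{eq:rates}
\delta^2\lesssim\alpha^{4+4\eta},\qquad\E^2\gtrsim\alpha^{3+4\eta},\qquad\|u^*\|_{C^1}+\|v^*\|_{C^0}\lesssim1 .
\end{equation}

\emph{Step 3: size of the network.} The pair $(u^*,v^*)$ is a polynomial in $\tau$, $\tanh(\Lambda s\pm1)$, $\tanh(r/b\pm1)$ and their mirror images, of a degree that depends only on $J$. By Lemma \ref{lem:emul} it lies in $\NC_{2,W}$ with $W$ independent of $\alpha$. Choose $J$ with $(3+4\eta)/(4+4\eta)<\beta$ and multiply the pair by a small constant. Then \eqref{eq:rates} proves (ii).

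For $J=0$ we have $\Psi=\Lambda^{-1}\phi(\Lambda s)\phi(r/b)$ and $\Psi_t=-\phi'(\Lambda s)\phi(r/b)$. The first layer needs two neurons for each of $\phi(\Lambda s)$ and $\phi(r/b)$, and two more for a difference quotient converging to $\phi'(\Lambda s)$. The second layer needs three neurons for each of the two products. Adding the mirror image gives $(u^*,v^*)\in\NC_{2,12}$. Here $\eta=\frac12$, so the pair $\alpha^{-11/4}(u^*,v^*)$ has $\delta\lesssim\alpha^{1/4}$ and $\E\gtrsim\alpha^{-1/4}$. This proves (i).
\end{proof}

\begin{Remark}
Part (i) contradicts \cite[Theorem 3.4]{QZHD} for $d\ge2$, whatever the constant. Refining the quadrature for each fixed network shows that it also contradicts \cite[Theorem 3.6]{QZHD}. The proof given there replaces the jump of the product $\hat v\,\partial_j\hat u$ by the product of the two jumps. The wave experiments of \cite{QZHD} have $d=1$, where Theorem \ref{thm:waveup} confirms the linear rate.

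By linearity, the example can be added to any network with two hidden layers, for any data. Twelve more neurons per layer then make the error arbitrarily large while changing the loss arbitrarily little.
\end{Remark}

\section{Stability of PINN for the Sine-Gordon Equation}\label{sec:SG}

\subsection{Sine-Gordon Equation and Its Residuals}

Let $\varepsilon,a>0$ and $\varepsilon_1\ge0$, and let $g$ be globally Lipschitz. We consider
\[
\varepsilon^2u_{tt}=a^2\Delta u-\varepsilon_1^2u-g(u)+f\quad\text{in }\Omega,\qquad u=u_d\quad\text{on }\Omega_*,
\]
with given initial data. As in \cite{QZHD}, the boundary condition is imposed on the velocity:
\[
R_{int2}=\varepsilon^2\hat v_t-a^2\Delta\hat u+\varepsilon_1^2\hat u+g(u_\theta)-g(u),\qquad R_{sb}=v_\theta-\partial_tu_d=\hat v|_{\Omega_*}.
\]

\subsection{Error Analysis}

The three theorems below are proved in Appendix \ref{app:SG}. The first is a time-independent estimate. We norm $H_0^1(D)$ by $\|\nabla\cdot\|$ and give $H^{-1}(D)$ the dual norm.

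\begin{Theorem}\label{thm:static}
Let $D$ be a bounded Lipschitz domain and $k\ge1$ an integer. There is $C=C(D,k,L,W)$ such that for all $w\in\NN_{L,W}$, $\varphi\in C^k(\overline D)$ and $0<r\le1$,
\[
\|w-\varphi\|_{H^1(D)}\le C\Big(\|\Delta(w-\varphi)\|_{H^{-1}(D)}+r^{-1/2}\|w-\varphi\|_{L^2(\partial D)}+r^{k-1/2}\|\varphi\|_{C^k(\overline D)}\Big).
\]
In particular, $\|w\|_{H^1(D)}\le C\big(\|\Delta w\|_{H^{-1}(D)}+\|w\|_{L^2(\partial D)}\big)$.
\end{Theorem}

Thus a fixed architecture gains half a derivative over the $H^{1/2}$ barrier of \cite{MZ,ZMM}. Applying the estimate on time slices gives the main result of this section.

\begin{Theorem}\label{thm:SG}
Let $D$ be bounded and either convex or of class $C^{1,1}$, and let $u\in C^k(\overline\Omega)$ with $k\ge2$. Put
\[
\E_\infty(\theta)=\sup_{0\le t\le T}\big(\|\hat u(t)\|_{H^1(D)}+\|\hat v(t)\|\big),
\]
so that $\E\le\sqrt T\,\E_\infty$. The following estimates hold for every $(u_\theta,v_\theta)\in\NN_{L,W}$.
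\begin{itemize}
\item[(i)] $\E_\infty(\theta)\le C\big(\delta(\theta)+\|u\|_{C^k}^{1/(2k)}\delta(\theta)^{1-1/(2k)}\big)$, where $C$ depends only on $k,L,W,D,T,\varepsilon,\varepsilon_1,a$ and the Lipschitz constant of $g$.
\item[(ii)] $\E_\infty(\theta)\le C_u\,\delta(\theta)$, where $C_u$ may depend on $u$ as well.
\end{itemize}
\end{Theorem}

No bound on the weights or on any norm of the network is assumed. For the $C^4$ solutions of \cite[Theorem 4.4]{QZHD}, part (i) raises the exponent from $1/2$ to $7/8$, with explicit dependence on $u$. The exponent $1$ in (ii) is optimal: take $g(0)=0$ and $u=0$, and multiply a fixed nonzero network by a factor tending to zero. The next theorem limits how small the constant can be.

\begin{Theorem}\label{thm:const}
Let $D=(0,1)^d$ with $d\ge2$, let $g(0)=0$, and let the data vanish, so that $u=0$. There are $c>0$, $L_0$ and $W_0$ such that for all $L\ge L_0$ and $W\ge W_0$,
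\[
\exp\big(c\,2^{L/2}\big)\le\sup_{(u_\theta,v_\theta)\in\NN_{L,W}\setminus\{0\}}\frac{\E(\theta)}{\delta(\theta)}<\infty .
\]
With $\arctan$ in place of $\tanh$, the supremum is infinite for three hidden layers of a sufficiently large fixed width.
\end{Theorem}

\section{Instability of PINN for the Linear Elastodynamic Equation}\label{sec:elast}

\subsection{Elastodynamic Equation and Its Residuals}

Let $D\subset\R^3$ be a bounded convex polyhedron, with boundary divided into a displacement part $\Gamma_D$ and a traction part $\Gamma_N$. Let $\rho,\mu>0$, $\lambda\ge0$ and $S(\bm u)=\mu(\nabla\bm u+\nabla\bm u^T)+\lambda(\nabla\cdot\bm u)I$. For the equation $\rho\bm u_{tt}-\nabla\cdot S(\bm u)=\bm f$ the residuals are
\[
R_{int2}=\rho\hat{\bm v}_t-\nabla\cdot S(\hat{\bm u}),\qquad R_{sb}=\hat{\bm v}\ \text{ on }\Gamma_D,\qquad R_{sb}=S(\hat{\bm u})\bm n\ \text{ on }\Gamma_N .
\]
The gradient terms in \eqref{eq:delta} dominate the strain and divergence terms used in \cite{QZHD}.

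\subsection{Error Analysis}

\begin{Theorem}\label{thm:elast}
Suppose that $\Gamma_N$ contains a nonempty relatively open subset of $\partial D$ and that the data vanish. There are a width $W$ and a sequence $(\bm u_\theta,\bm v_\theta)\in\NN_{2,W}$ with $\delta\to0$ and $\|\hat{\bm v}\|_{L^2(\Omega)}\to\infty$.
\end{Theorem}

The proof is in Appendix \ref{app:elast}. Every residual tends to zero, so taking square roots of the boundary terms does not help. Hence the weight-dependent constants in \cite[Theorem 5.4]{QZHD} cannot be removed, even on a fixed architecture.

\section{Concluding Remarks}\label{sec:end}

On a fixed $\tanh$ architecture and under the assumptions above, the squared loss is linearly stable for the Dirichlet Sine-Gordon problem, although the constant can be doubly exponential in the depth. For the periodic wave equation with $d\ge2$, an a priori bound on the network is needed once the width reaches twelve. Under the bound of Theorem \ref{thm:waveup}, $3/4$ is the largest exponent valid for all architectures.

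The proof of Theorem \ref{thm:static} uses compactness and gives no explicit upper bound on the constant. We have not determined the best periodic exponent of an individual architecture, and the planar traction problem remains open. Quadrature and optimization errors are not studied here, and we do not claim that training will find the networks in our examples.

\section{Appendix: Auxiliary Results and Proofs for Sections \ref{sec:SG} and \ref{sec:elast}}\label{sec:app}

\subsection{Notation}

``Definable'' means definable with real parameters in $\R_{\rm an,exp}$, the real field with the exponential function and the restrictions of analytic functions to compact cubes. For a fixed architecture, the map $(\theta,x)\mapsto w_\theta(x)$ and its derivatives are definable. We put $\varrho(x)={\rm dist}(x,\partial D)$, and $\nabla^m$ denotes the array of all derivatives of order $m$.

\subsection{Some Auxiliary Results}

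\begin{Lemma}\label{lem:omin}
\begin{itemize}
\item[(a)] \cite{DM} $\R_{\rm an,exp}$ is o-minimal. In particular, the sets in a definable family have a bounded number of connected components.
\item[(b)] \cite{DM} The domain of a definable function splits into finitely many connected analytic cells, on each of which the function is analytic.
\item[(c)] \cite{Dries,LS} The Hausdorff limits of a uniformly bounded definable family of nonempty compact sets form a definable family.
\item[(d)] \cite{Miller} A definable function that is harmonic on all of $\R^d$ is a polynomial.
\end{itemize}
\end{Lemma}

Part (d) also follows from \cite[Theorem 1.2]{LPS}. Let $H$ be nonconstant, add variables so that $d\ge3$, and assume $H(0)=0$. The zero sets of the dilates $H(R\,\cdot)$ in $B(0,2)$ have bounded area, by (a) and Crofton's formula. That theorem then gives $\sup_{B(0,R)}|H|\le C\sup_{B(0,R/2)}|H|$ for all $R$. So $H$ has polynomial growth and is a polynomial.

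\begin{Lemma}[\cite{DMM}]\label{lem:T}
The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\R_{\rm an,exp}$. Its elements are formal series $\sum c_{\mathfrak m}\mathfrak m$, with real coefficients and countable support, over an ordered group of monomials. If $f=f_\infty+c+\epsilon$ is the splitting into purely infinite, constant and infinitesimal parts, then
\[
e^f=\mathfrak m\,e^c\sum_{j\ge0}\epsilon^j/j!,\qquad\text{where $\mathfrak m=e^{f_\infty}$ is a monomial}.
\]
In a product, or in a power series evaluated at an infinitesimal, only finitely many terms contribute to each coefficient.
\end{Lemma}

Countability of the supports is essential below, so we recall the argument; cf.\ \cite{Esterle}. Call an ordered set short if it has no strictly monotone $\omega_1$-sequence. By construction, each element of $\mathbb T$ lies in a copy of a Hahn field $\R((G_n))$. Here $G_0\cong\R$, and $G_{n+1}$ is a lexicographic product of $G_n$ with an additive subgroup of $\R((G_n))$. It suffices to show that $\R((G))$ is short if $G$ is. Suppose that $(f_i)_{i<\omega_1}$ is strictly monotone. The leading monomial of $f_j-f_i$ is nondecreasing in $j>i$, so it is eventually some $\mathfrak m_i$. The $\mathfrak m_i$ are nonincreasing, so they are eventually some $\mathfrak m$. From then on, the coefficient of $\mathfrak m$ in $f_i$ is monotone and not eventually constant, which is impossible in $\R$.

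\begin{Lemma}\label{lem:lip}
Let $D$ be a bounded Lipschitz domain.
\begin{itemize}
\item[(a)] \cite{Kufner} For every $j\ge0$ there is $D'\Subset D$ such that $\|\varrho^j\varphi\|\lesssim\|\varrho^{j+1}\nabla\varphi\|+\|\varphi\|_{L^2(D')}$ for all $\varphi\in C^1(D)$.
\item[(b)] \cite{Dahlberg,JK} Every harmonic $h\in H^1(D)$ satisfies $\|h\|+\|\varrho^{1/2}\nabla h\|\lesssim\|h\|_{L^2(\partial D)}$.
\end{itemize}
\end{Lemma}

\subsection{Proofs for Section \ref{sec:SG}: Sine-Gordon Equation}\label{app:SG}

\begin{Lemma}\label{lem:rigid}
There is $m=m(d,L,W)$ with the following property. If $w_n\in\NN_{L,W}$ converge in measure on a ball of $\R^d$ to a harmonic function $H$, then $H$ is a polynomial of degree at most $m$.
\end{Lemma}

\begin{proof}
\emph{Step 1: uniform convergence on a cube.} Consider a definable family of subsets of $[0,1]^d$ and a number $\gamma>0$. We claim that there is a finite list of nondegenerate boxes such that each member $S$ with $|S|\ge\gamma$ contains one of them.

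The vertical fibers of the members have at most $N$ components. Divide $[0,1]$ into $K>4N/\gamma$ equal closed intervals $I_j$. The fibers of $S$ of length at least $\gamma/2$ lie over a set of measure at least $\gamma/2$, and each of them contains some $I_j$. So for some $j$ the set $\{x':\{x'\}\times I_j\subset S\}$ has measure at least $\gamma/(2K)$. These sets again form a definable family, and the claim follows by induction on $d$.

The function $H$ is analytic, hence definable on a closed cube $Q_0$ inside the ball. Choose $\epsilon_n\to0$ such that the sets $\{x\in Q_0:|w_n-H|\le\epsilon_n\}$ eventually fill half of $Q_0$. They belong to one definable family. By the claim, a subsequence of $w_n$ converges to $H$ uniformly on a closed cube $Q\subset Q_0$.

\emph{Step 2: $H$ is a polynomial.} The sentence
\[
\forall\epsilon>0\ \ \exists\theta\ \ \forall x\in Q:\quad|w_\theta(x)-H(x)|<\epsilon
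\]
holds in $\R$, and hence in $\mathbb T$. Take $\epsilon$ infinitesimal, and fix a corresponding parameter vector $\theta$ with entries in $\mathbb T$. For each real $x\in Q$, the number $H(x)$ is then the constant coefficient of the series $w_\theta(x)$.

Let $\mathcal R$ be the smallest ring of functions on $\R^d$ that contains $\mathbb Q$, the coordinates and all coefficients of the entries of $\theta$, and that is closed under $\psi\mapsto e^\psi$ and $\psi\mapsto(1+e^\psi)^{-1}$. This ring is countable. Its members are definable and analytic on all of $\R^d$.

Fix a real $x\in Q$ and let $A_x=\{\psi(x):\psi\in\mathcal R\}$. The series with all coefficients in $A_x$ form a ring. If $f=f_\infty+c+\epsilon'$ belongs to this ring, then so does $e^f$, by Lemma \ref{lem:T}. The leading coefficient of $1+e^f$ is $e^c$, $1+e^c$ or $1$, according to the sign of $f_\infty$. Each of these is a unit of $A_x$. The geometric series shows that $(1+e^f)^{-1}$ belongs to the ring, and the same then holds for $\tanh f=1-2(1+e^{2f})^{-1}$. By induction over the layers, all coefficients of $w_\theta(x)$ lie in $A_x$. In particular $H(x)\in A_x$.

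Thus $Q$ is covered by the countably many closed sets $\{H=\psi\}$, $\psi\in\mathcal R$. By Baire's theorem, $H$ equals some $\psi\in\mathcal R$ on an open set. By analyticity, $H=\psi$ on the ball and $\Delta\psi=0$ on $\R^d$. Lemma \ref{lem:omin}(d) shows that $\psi$ is a polynomial.

\emph{Step 3: the degree is bounded.} After translating, dilating and scaling, we may assume that $Q=[0,1]^d$ and $|H|\le\frac12$ on $Q$. Consider the graphs over $Q$ of the networks in $\NN_{L,W}$ with $|w|\le1$ on $Q$. By Lemma \ref{lem:omin}(c), their Hausdorff limits form a definable family. Those limits that are graphs of functions harmonic in the interior $Q^\circ$ form a definable subfamily. Write these functions as $\Xi(p,\cdot)$, $p\in P$. The subfamily depends only on $d,L,W$, and it contains $H$. Each of its members is a uniform limit of networks, so it is a polynomial by Step 2.

Decompose $P\times Q^\circ$ into finitely many analytic cells on which $\Xi$ is analytic. A cell with open $x$-fibers is the union over $m$ of its closed subsets $\{\nabla_x^{m+1}\Xi=0\}$. By Baire's theorem and analytic continuation, one of these subsets is the whole cell. Take one $m$ that works for all such cells. Over every $p\in P$ some cell has a nonempty open fiber, so $\Xi(p,\cdot)$ has degree at most $m$.
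\end{proof}

\begin{Lemma}\label{lem:local}
Let $m$ be as in Lemma \ref{lem:rigid}. For every $\eta>0$ there is $K=K(\eta,d,L,W)$ such that, for every ball $B=B(x,R)$, every $w\in\NC_{L,W}$ and every harmonic $h\in H^1(B)$,
\[
R^{2m+d}|\nabla^{m+1}h(x)|^2\le\eta\int_B|\nabla h|^2+K\int_B|\nabla(w-h)|^2 .
\]
\end{Lemma}

\begin{proof}
By density and affine invariance, we may take $w\in\NN_{L,W}$ and $B=B(0,1)$. If no $K$ works, there are $w_n$ and $h_n$ with
\[
|\nabla^{m+1}h_n(0)|=1,\qquad\int_B|\nabla h_n|^2\le1/\eta,\qquad\int_B|\nabla(w_n-h_n)|^2\le1/n .
\]
Subtract constants so that both functions have mean zero on $B$. By Poincar\'e's inequality, $h_n$ is bounded and $w_n-h_n\to0$ in $L^2(B)$. A subsequence of $h_n$ converges in $C^\infty_{\rm loc}(B)$ to a harmonic $H$ with $|\nabla^{m+1}H(0)|=1$. Along it, $w_n\to H$ in measure. This contradicts Lemma \ref{lem:rigid}.
\end{proof}

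\begin{proof}[Proof of Theorem \ref{thm:static}]
Write $w-\varphi=h+z$ with $h$ harmonic and $z\in H^1_0(D)$. Then $\|\nabla z\|=\|\Delta(w-\varphi)\|_{H^{-1}}$, and $h=w-\varphi$ on $\partial D$. It remains to estimate $h$.

By Lemma \ref{lem:emul} there is $W'=W'(d,k,W)$ such that $w-p\in\NC_{L,W'}$ for every polynomial $p$ of degree less than $k$. Let $m=m(d,L,W')$. Apply Lemma \ref{lem:lip}(a) to $\nabla^{j+1}h$ for $j=0,\dots,m-1$, and use interior estimates on $D'$. This gives
\begin{equation}\label{eq:hardy}
\|\nabla h\|^2\lesssim\|\varrho^m\nabla^{m+1}h\|^2+\|h\|^2 .
\end{equation}

Let $B_x=B(x,\varrho(x)/2)$. On this ball $\varrho$ is comparable to $\varrho(x)$, so Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_D\varrho(x)^{-d}\int_{B_x}\psi(y)\,dy\,dx\lesssim\int_D\psi\qquad\text{for }\psi\ge0 .
\end{equation}
Suppose that $\varrho(x)<r$, and let $p$ be the Taylor polynomial of $\varphi$ at $x$ of degree $k-1$. Then $(w-p)-h=z+(\varphi-p)$, and $|\nabla(\varphi-p)|\lesssim r^{k-1}\|\varphi\|_{C^k}$ on $B_x$. Lemma \ref{lem:local} applied to $w-p$ yields
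\[
\varrho(x)^{2m}|\nabla^{m+1}h(x)|^2\lesssim\varrho(x)^{-d}\int_{B_x}\big(\eta|\nabla h|^2+K|\nabla z|^2\big)+Kr^{2k-2}\|\varphi\|_{C^k}^2 .
\]
If instead $\varrho(x)\ge r$, the interior estimate for harmonic functions bounds the left side by a multiple of $r^{-1}\varrho(x)^{-d}\int_{B_x}\varrho|\nabla h|^2$.

Integrate over $x$, using \eqref{eq:fubini} and $|\{\varrho<r\}|\lesssim r$. With \eqref{eq:hardy} and Lemma \ref{lem:lip}(b), we obtain
\[
\|h\|^2_{H^1(D)}\le C\Big(\eta\|\nabla h\|^2+K\|\nabla z\|^2+Kr^{2k-1}\|\varphi\|_{C^k}^2+r^{-1}\|h\|^2_{L^2(\partial D)}\Big),
\]
where $C$ does not depend on $\eta$. Choose $\eta=1/(2C)$ and absorb the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SG}]
\emph{Step 1: an estimate valid for all smooth pairs.} We show that for $0\le t\le T$,
\begin{equation}\label{eq:weak}
\|\hat u(t)\|+\|\hat v(t)\|+\|\Delta\hat u(t)\|_{H^{-1}(D)}+\|\hat u(t)\|_{L^2(\partial D)}\lesssim\delta .
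\end{equation}
Let $\chi$ solve $\varepsilon^2\chi_{tt}=a^2\Delta\chi$ and take values in the span of finitely many Dirichlet eigenfunctions. Normalize its conserved energy by $\varepsilon^2\|\chi_t\|^2+a^2\|\nabla\chi\|^2=1$. Under our assumption on $D$, the eigenfunctions lie in $H^2(D)$, and there is a smooth vector field $X$ with $X\cdot\bm n\ge1$ almost everywhere on $\partial D$ \cite{Grisvard}. Multiplying the equation by $X\cdot\nabla\chi$, as in \cite{LLT}, gives
\[
\frac{a^2}2\int_{\Omega_*}(X\cdot\bm n)|\partial_n\chi|^2=\varepsilon^2(\chi_t,X\cdot\nabla\chi)\Big|_0^T
+\int_\Omega\Big(\frac{\nabla\cdot X}2\big(\varepsilon^2\chi_t^2-a^2|\nabla\chi|^2\big)+a^2\nabla\chi\cdot(\nabla X)\nabla\chi\Big).
\]
Hence $\|\partial_n\chi\|_{L^2(\Omega_*)}\lesssim1$.

Put $I(t)=\varepsilon^2(\hat v,\chi_t)+a^2(\nabla\hat u,\nabla\chi)$. The definitions of the residuals and Green's formula give
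\[
I'=\big(R_{int2}-\varepsilon_1^2\hat u-g(u_\theta)+g(u),\chi_t\big)+a^2(\nabla R_{int1},\nabla\chi)+a^2\int_{\partial D}R_{sb}\,\partial_n\chi .
\]
Since $|I(0)|\lesssim\delta$, it follows that $|I(t)|\lesssim\delta+\int_0^t\|\hat u\|$. At a given time $t$, the pairs $(\chi,\chi_t)$ are dense in the unit energy sphere of $H_0^1\times L^2$. Taking the supremum over them gives
\[
\|\hat v(t)\|+\|\Delta\hat u(t)\|_{H^{-1}}\lesssim\delta+\int_0^t\|\hat u\| .
\]
On the other hand, $\hat u(t)=R_{tb1}+\int_0^t(\hat v+R_{int1})$. Gr\"onwall's inequality now bounds the first three terms of \eqref{eq:weak}. For the fourth, restrict this identity to $\partial D$, where $\hat v=R_{sb}$, and apply the trace theorem to $R_{tb1}$ and $R_{int1}$.

\emph{Step 2: proof of (i).} For fixed $t$, the function $u_\theta(\cdot,t)$ belongs to $\NN_{L,W}$. Theorem \ref{thm:static} with $\varphi=u(\cdot,t)$ and \eqref{eq:weak} give
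\[
\E_\infty(\theta)\lesssim r^{-1/2}\delta+r^{k-1/2}\|u\|_{C^k}\qquad(0<r\le1).
\]
Take $r=(\delta/\|u\|_{C^k})^{1/k}$ if $0<\delta<\|u\|_{C^k}$, and $r=1$ if $\delta\ge\|u\|_{C^k}$. If $\delta=0$, let $r\to0$.

\emph{Step 3: proof of (ii).} Let $\delta_*$ be the infimum of $\delta$ over $\NN_{L,W}$. If $\delta_*>0$, then (i) implies (ii) with $C_u=C\big(1+(\|u\|_{C^k}/\delta_*)^{1/(2k)}\big)$.

If $\delta_*=0$, choose $\theta_n$ with $\delta(\theta_n)\to0$. The difference $w=u_\theta(\cdot,t)-u_{\theta_n}(\cdot,t)$ belongs to $\NN_{L,2W}$. Apply \eqref{eq:weak} to both networks, and Theorem \ref{thm:static} to $w$ with $\varphi=0$. This gives $\|w\|_{H^1(D)}\lesssim\delta(\theta)+\delta(\theta_n)$. By (i), $u_{\theta_n}(\cdot,t)\to u(\cdot,t)$ in $H^1(D)$. Hence $\|\hat u(t)\|_{H^1(D)}\lesssim\delta(\theta)$, and \eqref{eq:weak} bounds $\hat v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
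The supremum is finite by Theorem \ref{thm:SG}(ii). For the lower bound, let $N=2^n$ and $\Lambda$ be large, and put
\[
\zeta=1+\Lambda\big(x_1+i(x_2-\tfrac12)\big),\qquad q=|\zeta|^2,\qquad\sigma=1-qe^{-q},\qquad H=(1-\sigma^N)^N\,{\rm Re}\,\zeta^{-N}.
\]
On $\overline D$ we have $q\ge1$ and $0<\sigma<1$. Our example is $(u^*,v^*)=(t^2H,2tH)$.

\emph{Step 1: size of the network.} We use the identity
\[
\bar\zeta\,e^{-q}\prod_{j=0}^{n-1}\big(1+\sigma^{2^j}\big)=\zeta^{-1}(1-\sigma^N).
\]
By Lemma \ref{lem:emul}, three layers of bounded width produce $(t,z,\sigma)$ with $z=\bar\zeta e^{-q}$. Then $n$ layers $(z,\sigma)\mapsto(z(1+\sigma),\sigma^2)$ and $n$ layers $z\mapsto z^2$, all carrying $t$ along, lead to ${\rm Re}\,z=H$. One more layer forms the outputs. Thus $(u^*,v^*)\in\NC_{2n+4,W_0}$, with $W_0$ independent of $n$ and $\Lambda$.

\emph{Step 2: $H$ is nearly harmonic.} Regard $H$ as a function of $\zeta$ on $\{|\zeta|\ge1\}$, and let $\kappa=\sup_{q\ge1}\sigma/\sqrt q<1$. The first two derivatives of $\sigma$ are bounded. Hence the derivatives of order at most two of $(1-\sigma^N)^N-1$ are $O(N^4\sigma^{N-2})$. Those of $\zeta^{-N}$ are $O(N^2|\zeta|^{-N})$. Since $\sigma^{N-2}|\zeta|^{-N}\le\kappa^{N-2}|\zeta|^{-2}$, we get
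\begin{equation}\label{eq:near}
\|H-{\rm Re}\,\zeta^{-N}\|_{H^2(\{|\zeta|>1\})}\lesssim N^6\kappa^N .
\end{equation}

\emph{Step 3: residuals and error.} Choose $\Lambda=\kappa^{-N/2}$. By \eqref{eq:near} and $|H|\le|\zeta|^{-2}$,
\[
\|\Delta_xH\|\lesssim\Lambda N^6\kappa^N\lesssim\Lambda^{-1/2},\qquad\|H\|\lesssim\Lambda^{-1},\qquad\|H\|_{L^2(\partial D)}\lesssim\Lambda^{-1/2}.
\]
The residuals $R_{int1}$, $R_{tb1}$ and $R_{tb2}$ vanish, and $|g(u^*)|\lesssim|H|$. Therefore $\delta\lesssim\Lambda^{-1/2}=\kappa^{N/4}$.

On the half-disc $\{{\rm Re}\,\zeta>1,\ |\zeta-1|<1/N\}$ we have $|\nabla_\zeta\,{\rm Re}\,\zeta^{-N}|=N|\zeta|^{-N-1}\ge N/4$. The planar Dirichlet integral is scale invariant, so \eqref{eq:near} gives $\|\nabla_xH\|\gtrsim1$ for large $N$. Hence $\E/\delta\gtrsim\kappa^{-N/4}$. Take $n=\lfloor L/2\rfloor-2$, adding an identity layer if $L$ is odd.

\emph{Step 4: the activation $\arctan$.} The proof of Lemma \ref{lem:emul} produces polynomials with this activation too. In addition, $K(\pi/2-\arctan Kq)\to1/q$ in $C^2_{\rm loc}(0,\infty)$ as $K\to\infty$. For the harmonic function $H={\rm Re}\,(\bar\zeta/q)^2={\rm Re}\,\zeta^{-2}$, the pair $(t^2H,2tH)$ is therefore a $C^2(\overline\Omega)$ limit of networks with three hidden layers, of a width independent of $\Lambda$. As in Step 3, $\E\gtrsim1$ and $\delta\lesssim\Lambda^{-1/2}$. Let $\Lambda\to\infty$.
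\end{proof}

\subsection{Proof for Section \ref{sec:elast}: Linear Elastodynamic Equation}\label{app:elast}

\begin{proof}[Proof of Theorem \ref{thm:elast}]
Rescale time so that $\rho=\mu$. After a rigid motion, $D\subset\{x_1>0\}$, and some ball $B=B(0,R)$ satisfies $D\cap B=B\cap\{x_1>0\}$ and $\partial D\cap B\subset\Gamma_N$. Use the coordinates \eqref{eq:coord} with $y=(x_1,x_2)$ and $t_*=T-\frac12\min\{T,R\}$. Take $b=\alpha^{3/2}$ and $\Lambda=\alpha^{-7/2}$, and define the shear wave
\[
\Phi=\Lambda^{-2}\phi(\Lambda s)\,\phi(r/b)\,\phi(x_3/b),\qquad\bm u^*=(0,\partial_3\Phi,-\partial_2\Phi),\qquad\bm v^*=\bm u^*_t .
\]
This pair is a polynomial of fixed degree in six first-layer neurons. So it lies in $\NC_{2,W}$ with $W$ independent of $\alpha$.

Put $\G=e^{-\Lambda|s|-(|r|+|x_3|)/b}$. Each derivative of $\Phi$ costs a factor $O(\Lambda)$, and $\partial_1$ costs only $O(\alpha\Lambda)$. We have $\nabla\cdot\bm u^*=0$, $u_1^*=0$ and $\Box\Phi=-(\partial_r^2+\partial_3^2)\Phi$. Consequently $R_{int1}=0$,
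\[
R_{int2}=\mu\Box\bm u^*=O(\alpha^{1/2}\G),\qquad S(\bm u^*)\bm n=-\mu\,\partial_1\bm u^*=O(\alpha\G)\quad\text{on }\partial D\cap B .
\]
At each time the beam center lies in the closed ball of radius $R/2$ about $0$, or has first coordinate at most $-\alpha R/2$. At $t=0$ its first coordinate is $-\alpha t_*$. So the initial residuals and the residuals on $\partial D\setminus B$ are negligible, as in the proof of Theorem \ref{thm:wavelow}. As in \eqref{eq:vol}, $\int_\Omega\G^2\lesssim b^2/\Lambda$ and $\int_{\{x_1=0\}}\G^2\lesssim b^2/(\alpha\Lambda)$. Hence $\delta^2\lesssim\alpha b^2/\Lambda$.

Finally,
\[
v_3^*=\alpha'\phi''(\Lambda s)\phi(r/b)\phi(x_3/b)+O(\alpha\G).
\]
For $\frac12(t_*+T)\le t\le T$ and small $\alpha$, the box $\{|s|\le1/\Lambda,\ |r|\le b,\ |x_3|\le b\}$ lies in $D$. Thus $\|\bm v^*\|^2_{L^2(\Omega)}\gtrsim b^2/\Lambda$. Multiply the pair by $\alpha^{-1/4}\Lambda^{1/2}/b$ and let $\alpha\to0$.
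\end{proof}

\end{document}
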